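# Prediction-Correction Methods Attain Every Deterministic Power Rate, up to Logarithms, for Lipschitz Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-contraction methods share one prediction step and differ in the correction step. This paper asks how much the best correction can achieve. We consider monotone variational inequalities on a compact convex set $\Omega\subset\mathbb R^n$ with a known Euclidean Lipschitz constant $L$. We measure the error by the dual gap and count only evaluations of the operator. With the classical test vector and a new correction, the error after $N$ iterations is at most $72Lw(\Omega)^2/N^2$, where $w$ is the Gaussian width. On the simplex this improves the usual $O(L/N)$ to $O(L\log n/N^2)$. We then prove the following for every such $\Omega$ and every $s\ge1$. If deterministic methods of any kind guarantee the error $AN^{-s}$ for all $N$, then so do methods using the classical test vector, up to a power of $\log N$ and a constant depending only on $s$. The attainable power rates are characterized, up to logarithms, by a geometric invariant of $\Omega$.

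*Mathematics subject classification:* 65K10, 90C25, 90C60.
*Key words:* Monotone variational inequalities, Prediction-correction, Oracle complexity, Gaussian width.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a compact convex set of diameter $D>0$. The problem $\mathrm{VI}(\Omega,F)$ asks for $u^*\in\Omega$ with
$$(u-u^*)^TF(u^*)\ge0,\qquad\forall\,u\in\Omega. \tag{1.1}$$
We assume that $F$ is monotone and $L$-Lipschitz on $\Omega$ in the Euclidean norm. The error of $u\in\Omega$ is measured by the dual gap
$$\operatorname{gap}(u)=\max_{z\in\Omega}\,(u-z)^TF(z).$$

The projection-contraction methods of He [7] and of Solodov and Tseng [24] first compute the test vector
$$\tilde u=P_\Omega[u-\beta F(u)]. \tag{1.2}$$
This vector provides two directions,
$$d_1=(u-\tilde u)-\beta\big(F(u)-F(\tilde u)\big),\qquad d_2=\beta F(\tilde u). \tag{1.3}$$
He, Wang and Yang [8] compared the corrections $P_{\Omega,G}[u-\alpha G^{-1}d_i]$, $i=1,2$, in a fixed $G$-norm. They showed that the second has the better guaranteed progress in one step. In their framework the geometry of the correction need not be that of the prediction. This leads to two questions. What is the best correction for the test vector (1.2)? Could a different use of the same number of evaluations do better?

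Both classical corrections give $\operatorname{gap}=O(LD^2/N)$ after averaging [2], as does the extragradient method [16]. This order is optimal on Euclidean balls of high dimension [18, 19]. Cutting plane methods converge linearly, but their bounds are useful only when $N$ exceeds $n$ [17]. For unconstrained problems with a Lipschitz Jacobian, a quasi-Newton method attains $O(\min\{N^{-1},\sqrt n\,N^{-5/4}\})$ [9]. Rates better than $1/N$ are also known for bilinear matrix games [10]. For general Lipschitz monotone operators with $N\ll n$, we know of no earlier improvement of the order $1/N$, even on the simplex.

This paper answers both questions for power rates, up to logarithms. We keep (1.2) with $\beta=1/L$ and let the geometry of the correction be learned from the directions $d_1$. Under the standing assumptions, we prove the following.

* A centroid correction gives $\operatorname{gap}\le72Lw(\Omega)^2/N^2$ on every $\Omega$ (Theorem 4.1).
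* Every power bound that deterministic methods attain on $\Omega$ for all $N$ is attained with (1.2), up to a factor polylogarithmic in $N$ and independent of $n$ and $\Omega$ (Theorem 4.3).
* For $n\ge8N+4$, the optimal order is $N^{-2}$ on the simplex and $N^{-2/p}$ on the $\ell_p$ ball, $1\le p\le2$, both up to a factor $\log n$. On the ellipsoid with semi-axes $j^{-a}$, $a>0$, it is exactly $N^{-1-2a}$ (Section 5).

The new corrections cost much more arithmetic than a projection, and we do not claim that their iterates are Fejér monotone.

Several ingredients come from earlier work. The centroid correction descends from the method of centers of gravity [11]. Gaussian-weighted centroids and mean width were used to chase nested convex bodies in [1], and intrinsic volumes served as potentials for search in [20]. Our initial density is the one studied for universal coding in [15]. The final averaging is an accuracy certificate in the sense of [17]. The lower bounds extend the chain construction of [18, 19], and the proof of Theorem 4.3 uses the halving argument of Milman and Pisier [14] and a learning theorem of Daskalakis and Golowich [3].

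For convex minimization on $\ell_p$ balls, the effect of the feasible set was posed as an open problem in [5]. Work on that problem may contain bounds like ours for the purely geometric Criterion 3.1 below, and we claim no priority for those. Our contribution is the upper and lower bounds for variational inequalities and the proof that they match.

Section 2 collects definitions and known results. Section 3 gives a criterion for the correction and two rules designed to meet it. Section 4 proves the main results, Section 5 applies them to particular sets, and Section 6 concludes.

## 2. Preliminaries

We extend $F$ to $\mathbb R^n$ by $F(u):=F(P_\Omega(u))$, which preserves the Lipschitz constant. We write $[t]_+=\max\{t,0\}$ and $\ell_m=\log(m+2)$. The letter $g$ denotes a standard Gaussian vector.

**Definition 2.1 (Optimal Error)** *Consider deterministic methods that know $\Omega$ and $N$, evaluate $F$ at no more than $2N$ adaptively chosen points of $\Omega$, and return a point of $\Omega$. Then $E_N(\Omega)$ is the infimum, over these methods, of the worst gap over all monotone $1$-Lipschitz $F$.*

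For a general Lipschitz constant the optimal error is $LE_N(\Omega)$.

**Definition 2.2 (Separation Numbers)** *A $\tau$-tree in $\Omega$ is a finite rooted tree with a point of $\Omega$ at each leaf. Each inner node has two children and carries a unit vector $v$ such that*
$$(z-z')^Tv\ge\tau$$
*whenever $z$ lies below the first child and $z'$ below the second. The number $\tau_m(\Omega)$ is the supremum of all $\tau$ for which $\Omega$ contains a complete $\tau$-tree of depth $m$.*

Note that $\tau_1=D$. These numbers are a geometric form of the sequential fat-shattering dimension [22].

For a compact convex set $K$, the Gaussian width and the normalized Wills functional are
$$w(K)=\mathbb E\max_{z\in K}g^Tz,\qquad W(K)=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(x,K)^2/2}\,dx.$$
Linear contractions do not increase $w$. The functional $W$ is increasing under inclusion, and it is multiplicative over sums of sets in orthogonal subspaces.

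Suppose that $\dim K\le m$. Hadwiger's formula [6] and the inequality $V_i\le V_1^i/i!$ for intrinsic volumes [13] give $W(K)\le\sum_{i\le m}w(K)^i/i!$. This sum is at most $t^{-m}e^{tw(K)}$ for $0<t\le1$. Taking $t=1$ and $t=(1+w(K)/m)^{-1}$, we obtain
$$\log W(K)\le\min\Big\{w(K),\ 2m\log\Big(1+\frac{w(K)}m\Big)\Big\}. \tag{2.1}$$

We use four more known results. In them $C$ is an absolute constant.

**(F1)** (Grünbaum's inequality, see [12].) A log-concave probability density gives mass at least $1/e$ to every closed half-space containing its mean.

**(F2)** (Rogers and Shephard [23].) A convex body $K\subset\mathbb R^m$ satisfies $\operatorname{vol}(K-K)\le4^m\operatorname{vol}(K)$.

**(F3)** (Figiel, Tomczak-Jaegermann and Pisier [4, 21].) For every symmetric convex body $K\subset\mathbb R^m$ there is a symmetric positive definite matrix $B$ with
$$w(BK)\cdot\mathbb E\|g\|_{BK}\le Cm\ell_m.$$
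Here $\|\cdot\|_{BK}$ is the norm with unit ball $BK$.

For the last result, let $\mathcal H$ be a class of functions $X\to[0,1]$. Let $\operatorname{sfat}_t(\mathcal H)$ be the largest depth of a complete binary tree, with inner nodes labelled by pairs $(x,c)\in X\times\mathbb R$, that has the following property. For each root-to-leaf path, some $\psi\in\mathcal H$ satisfies $\psi(x)\ge c+t/2$ wherever the path takes the first child, and $\psi(x)\le c-t/2$ wherever it takes the second.

**(F4)** (Daskalakis and Golowich [3].) Suppose that $\operatorname{sfat}_t(\mathcal H)<\infty$ for all $t>0$. For every $N$ there is a rule that chooses a finitely supported distribution $\mu_k$ on $\mathcal H$ from the examples $(x_j,y_j)$, $j<k$, such that
$$\sum_{k<N}\mathbb E_{\psi\sim\mu_k}|\psi(x_k)-y_k|\le\Lambda_N:=C\ell_N^{\,C}\inf_{1/N\le\eta\le1}\Big\{\eta N+\int_\eta^1\operatorname{sfat}_t(\mathcal H)\,dt\Big\}$$
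whenever some $\psi^*\in\mathcal H$ has $\psi^*(x_k)=y_k$ for all $k<N$.

## 3. Two Correction Rules

Given $\Omega$ and $N$, a *correction rule* chooses each point $u^k\in\mathbb R^n$, $0\le k<N$, as a function of unit vectors $v^0,\dots,v^{k-1}$. Every rule defines a method.

**Algorithm 3.1 (General Form)**

*Let $\beta=1/L$. For $k=0,\dots,N-1$:*

1. *Obtain $u^k$ from the correction rule.*
2. *Compute $\tilde u^k$, $d_1^k$ and $d_2^k$ by (1.2) and (1.3).*
3. *If $d_1^k=0$, return $\tilde u^k$. Otherwise set $v^k=d_1^k/\|d_1^k\|$.*

*Finally return $\hat u=\sum_k\lambda_k\tilde u^k$, where the probability vector $\lambda$ minimizes*
$$\max_{z\in\Omega}\sum_k\lambda_k(\tilde u^k-z)^Td_2^k. \tag{3.1}$$

Let $E_N^{PC}(\Omega)$ be the infimum, over all correction rules, of the worst gap of Algorithm 3.1 for $L=1$. Each iteration evaluates $F$ twice, so
$$E_N(\Omega)\le E_N^{PC}(\Omega). \tag{3.2}$$

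We judge a rule by a condition that does not involve $F$.

**Criterion 3.1.** *A correction rule has margin $\sigma\ge0$ if, for all unit vectors $v^0,\dots,v^{N-1}$,*
$$\min_{k<N}\,(u^k-z)^Tv^k\le\sigma,\qquad\forall\,z\in\Omega.$$

**Lemma 3.1.** *If the correction rule has margin $\sigma$, then the output of Algorithm 3.1 has gap at most $L\sigma^2/2$.*

*Proof.* We omit the index $k$ at first. Since $d_1-d_2=u-\beta F(u)-\tilde u$, the projection inequality gives
$$(\tilde u-z)^Td_2\le(\tilde u-z)^Td_1,\qquad\forall\,z\in\Omega.$$
In particular, if $d_1=0$, then $\tilde u$ solves (1.1) and has gap zero. Since $\beta L=1$,
$$2(u-\tilde u)^Td_1-\|d_1\|^2=\|u-\tilde u\|^2-\beta^2\|F(u)-F(\tilde u)\|^2\ge0.$$
Consequently,
$$(\tilde u^k-z)^Td_2^k\le\|d_1^k\|\,(u^k-z)^Tv^k-\tfrac12\|d_1^k\|^2\le\tfrac12\big[(u^k-z)^Tv^k\big]_+^2 .$$
By the minimax theorem, the minimum of (3.1) equals $\max_{z\in\Omega}\min_k(\tilde u^k-z)^Td_2^k$, which is at most $\sigma^2/2$. By monotonicity,
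$$\beta(\hat u-z)^TF(z)\le\sum_k\lambda_k(\tilde u^k-z)^Td_2^k\le\sigma^2/2,\qquad\forall\,z\in\Omega.\qquad\square$$

Our first rule is explicit.

**Algorithm 3.2 (Centroid Form)**

*Choose $r>0$ and a nonempty compact convex set $K$, for instance $K=\Omega$. In Algorithm 3.1, let $u^k$ be the mean of the probability density proportional to*
$$f_k(x)=\exp\Big(-\frac{\operatorname{dist}(x,K)^2}{2r^2}-\sum_{j<k}\Big[1+\frac{(x-u^j)^Tv^j}{r}\Big]_+\Big).$$

**Remark 3.1.** The factor $f_{k+1}/f_k$ is a nonincreasing and nonconstant function of $x^Tv^k$. Hence $(u^k-u^{k+1})^Td_1^k>0$, and so $u^{k+1}=u^k-G_k^{-1}d_1^k$ for some positive definite $G_k$. Algorithm 3.2 is therefore a correction along the first direction in a varying metric.

**Remark 3.2.** With fixed $G$ and $\beta$, the two classes in [8] have worst gap of order at least $1/N$ on every $\Omega$. Given $u^0\in\Omega$, choose $z\in\Omega$ with $\|u^0-z\|\ge D/2$. Let $F$ be constant, of norm $\eta$ and with the direction of $u^0-z$. The step size of [8] is then at most $2\|G\|$, so each prediction or correction moves the point by $O(\eta)$. For $\eta=cD/N$ with $c=c(G,\beta)$ small, every convex combination of the first $N$ iterates and test vectors lies within $D/4$ of $u^0$. Its gap is at least $cD^2/(4N)$.

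The second rule serves for rates between $N^{-1}$ and $N^{-2}$. Put $D_0=\max\{D,1\}$. For $z\in\Omega$, a unit vector $v$ and $b\in\mathbb R$, define
$$\psi_z(v,b)=\min\{1,[z^Tv-b]_+/D_0\},\qquad\mathcal H=\{\psi_z:z\in\Omega\}.$$
If $\psi_z(v,b)-\psi_{z'}(v,b)\ge t>0$, then $(z-z')^Tv\ge t$. Therefore
$$\operatorname{sfat}_t(\mathcal H)\ge m\ge1\quad\Longrightarrow\quad\tau_m(\Omega)\ge t. \tag{3.3}$$
These dimensions are finite, because the leaves of a $t$-tree are at mutual distance at least $t$ and $\Omega$ is compact.

**Algorithm 3.3 (Learning Form)**

*Let $\sigma=2D_0\Lambda_N/N$. In Algorithm 3.1, let $u^k$ be the mean of $z$ when $\psi_z$ is drawn from the distribution $\mu_k$ of (F4). The $k$-th example is $x_k=(v^k,(u^k)^Tv^k-\sigma)$ with $y_k=0$. Once no member of $\mathcal H$ fits the examples, choose the remaining $u^k$ arbitrarily.*

**Lemma 3.2.** *This rule has margin $\sigma$.*

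*Proof.* Otherwise some $z^*\in\Omega$ has $(u^k-z^*)^Tv^k>\sigma$ for all $k$, and $\psi_{z^*}$ fits all examples. For $z\in\Omega$ we then have $(z-u^k)^Tv^k+\sigma\le(z-z^*)^Tv^k\le D_0$, so the truncation at $1$ is inactive. By Jensen's inequality, each term of the sum in (F4) is at least $\sigma/D_0$. This gives $2\Lambda_N\le\Lambda_N$, a contradiction. $\square$

## 4. The Main Results

We first bound the error of Algorithm 3.2. We then bound $E_N$ from below in terms of the geometry of $\Omega$. Finally we show that $E_N$, $E_N^{PC}$ and $\tau_N^2$ obey the same power bounds.

**Theorem 4.1.** *Suppose that every point of $\Omega$ lies within distance $\rho$ of $K$. If $N\ge1$ and*
$$N\ge6\log W(K/r)+3\rho^2/r^2, \tag{4.1}$$
*then the output of Algorithm 3.2 has gap at most $2Lr^2$. In particular, with $K=\Omega$ and $r=6w(\Omega)/N$,*
$$\operatorname{gap}(\hat u)\le\frac{72\,L\,w(\Omega)^2}{N^2}. \tag{4.2}$$

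*Proof.* By Lemma 3.1, it suffices to show that the rule has margin $2r$. Put
$$Z_k=(2\pi r^2)^{-n/2}\int f_k(x)\,dx,$$
so that $Z_0=W(K/r)$.

Each $f_k$ is log-concave. The ratio $f_{k+1}/f_k$ is at most $1$ everywhere, and at most $e^{-1}$ on the half-space $(x-u^k)^Tv^k\ge0$. By (F1),
$$Z_{k+1}\le\big(1-e^{-1}(1-e^{-1})\big)Z_k\le e^{-0.26}Z_k. \tag{4.3}$$

Suppose that some $z\in\Omega$ has $(u^k-z)^Tv^k>2r$ for all $k<N$. Substituting $x=z+rg$ gives
$$Z_N\ge\mathbb E\exp\Big(\frac{\|g\|^2}2-\frac{\operatorname{dist}(z+rg,K)^2}{2r^2}-\sum_{k<N}[g^Tv^k-1]_+\Big).$$
We have
$$\mathbb E\operatorname{dist}(z+rg,K)^2\le\mathbb E\|z-P_K(z)+rg\|^2\le\rho^2+nr^2,$$
and $\mathbb E[g^Tv^k-1]_+=0.0833\ldots<0.09$. Jensen's inequality yields
$$\log Z_N\ge-\frac{\rho^2}{2r^2}-0.09N. \tag{4.4}$$
From (4.3), (4.4) and (4.1) we get
$$0.17N\le\log W(K/r)+\frac{\rho^2}{2r^2}\le\frac N6,$$
which is impossible. Finally, (4.2) follows from (2.1) with $\rho=0$. $\square$

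Taking $K$ to be one point of $\Omega$ and $r^2=3D^2/N$ recovers the classical order:
$$E_N^{PC}(\Omega)\le6D^2/N. \tag{4.5}$$

The lower bounds rest on two lemmas. From now on, $T=2N+1$.

**Lemma 4.1.** *Let $0\in\Omega$ and $\alpha>0$. Suppose that, as arbitrary points $x^1,\dots,x^T\in\Omega$ are presented one at a time, we can choose a vector $a^k$ after seeing $x^k$ so that*

1. *$\|a^k\|\le1$, and $a^k$ is orthogonal to $x^1,\dots,x^k$ and to $a^1,\dots,a^{k-1}$;*
2. *at the end, some $z\in\Omega$ satisfies $\sum_{k=1}^T(z^Ta^k-\alpha)^2\le\alpha^2/100$.*

*Then $E_N(\Omega)\ge\alpha^2/40$.*

*Proof.* We may assume that the method makes exactly $2N$ evaluations. Let $x^1,\dots,x^{2N}$ be its queries, and let the last point $\hat x=x^{2N+1}$ be its output.

Let $R$ be the matrix with rows $(a^k)^T$. Define $M$ by $(My)_k=y_k-y_{k-1}$, with $y_0=0$. Then $\|R\|\le1$, $\|M\|\le2$ and
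$$2y^TMy=y_1^2+\|M^Ty\|^2. \tag{4.6}$$
Hence
$$F(u)=\tfrac12R^TM(Ru-\alpha\mathbf 1)$$
is monotone and $1$-Lipschitz.

The vector $Rx^k$ vanishes in the coordinates $k,\dots,T$, and $M\mathbf 1$ is the first coordinate vector. Thus $F(x^k)$ depends only on $x^k$ and $a^1,\dots,a^k$. We can therefore construct $F$ while the method runs, and all answers agree with the final $F$.

Put $y=R(\hat x-z)$, $\xi=Rz-\alpha\mathbf 1$ and $Q=\|M^Ty\|$. Then $\|\xi\|\le\alpha/10$. The last coordinate of $R\hat x$ is zero, so $Q\ge|y_T|\ge0.9\alpha$. At the point $\bar z=(\hat x+z)/2\in\Omega$, (4.6) gives
$$\operatorname{gap}(\hat x)\ge(\hat x-\bar z)^TF(\bar z)=\tfrac18y^TMy+\tfrac14y^TM\xi\ge\frac{Q^2}{16}-\frac{\alpha Q}{40}\ge\frac{\alpha^2}{40}.\qquad\square$$

**Lemma 4.2.** *Let $S$ be a set of at least two leaves of a $\tau$-tree of depth at most $h$. There are subsets $S_+,S_-\subset S$, each of size at least $|S|/(2h)$, and a unit vector $v$ such that $(z_+-z_-)^Tv\ge\tau$ for all $z_\pm\in S_\pm$.*

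*Proof.* Descend from the root, always entering a child with the larger number of points of $S$ below it. At most $h$ children are passed over, and together they hold $|S|-1\ge|S|/2$ points of $S$. One of them holds at least $|S|/(2h)$ points, and its sibling holds at least as many. $\square$

**Theorem 4.2.** *Let $N\ge1$.*

*(a) If the orthogonal projection of $\Omega$ onto a subspace $V$ of dimension at least $4N+2$ contains a ball of $V$ of radius $\rho$, then $E_N(\Omega)\ge\rho^2/(40T)$.*

*(b) If $\tau>0$, $\Omega$ contains a complete $\tau$-tree of depth $m\geq1$, and*
$$m\ge T\log_2(2mJ^2),\qquad J=\lceil40\sqrt T\,D/\tau\rceil, \tag{4.7}$$
*then $E_N(\Omega)\ge\tau^2/640$.*

*(c) $E_1(\Omega)\ge(D/36)^2$.*

*Proof.* (a) Translate $\Omega$ so that $0\in\Omega$ and the ball is centered at $0$. Condition 1 of Lemma 4.1 imposes at most $2T-1<\dim V$ linear equations, so we can choose unit vectors $a^k\in V$. Put $\alpha=\rho/\sqrt T$. The point $\alpha\sum_ka^k$ lies in the ball, so it is the projection of some $z\in\Omega$. Lemma 4.1 applies.

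(b) Translate so that $0\in\Omega$. Put $\alpha=\tau/4$ and $\delta=\alpha/(10\sqrt T)$, so that $J=\lceil D/\delta\rceil$. For a unit vector $b$, every finite $S\subset\Omega$ has a subset of size at least $|S|/J$ on which $z^Tb$ varies by at most $\delta$. We call the passage to this subset *thinning along $b$*.

We maintain a set $S$ of leaves and an orthonormal family along which $S$ has been thinned. Initially $S$ contains all $2^m$ leaves and the family is empty. When $x^k$ is presented, we take three steps.

First, add at most one vector to the family so that its span contains $x^k$, and thin $S$ along that vector.

Second, apply Lemma 4.2 to obtain $S_\pm$ and $v$. Let $v'$ be the component of $v$ orthogonal to the family. The family has at most $2T$ members, so
$$(z_+-z_-)^Tv'\ge\tau-\sqrt{2T}\,\delta\ge\tau/2,\qquad\forall\,z_\pm\in S_\pm.$$
Thus $0<\|v'\|\le1$, and either $z^Tv'\ge\alpha$ on $S_+$ or $z^Tv'\le-\alpha$ on $S_-$. Replace $S$ by that subset, and choose the sign of $b=\pm v'/\|v'\|$ so that $z^Tb\ge\alpha$ on $S$.

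Third, add $b$ to the family and thin $S$ along it. Put
$$\zeta=\min_{z\in S}z^Tb\ge\alpha,\qquad a^k=(\alpha/\zeta)\,b.$$
Condition 1 of Lemma 4.1 holds, and $\alpha\le z^Ta^k\le\alpha+\delta$ for all $z\in S$.

One round divides $|S|$ by at most $2mJ^2$. By (4.7), $S$ has at least two points whenever Lemma 4.2 is used, and it is nonempty at the end. Every remaining point satisfies condition 2. Lemma 4.1 gives $E_N\ge\alpha^2/40=\tau^2/640$.

(c) After a translation, there is a unit vector $v$ with $\{u^Tv:u\in\Omega\}=[0,D]$. Put $\delta=D/18$ and consider the ten monotone $1$-Lipschitz operators
$$F_i(u)=P_{[-\delta,\delta]}(u^Tv-2i\delta)\,v,\qquad i=0,\dots,9.$$
At any one point they take at most three different values. Two evaluations therefore have at most nine outcomes, and two of the operators lead to the same output $\hat x$. For one of these two, $|\hat x^Tv-2i\delta|\ge\delta$. Choose $z\in\Omega$ with $z^Tv$ at distance $\delta/2$ from $2i\delta$, on the same side as $\hat x^Tv$. Then $(\hat x-z)^TF_i(z)\ge\delta^2/4$. $\square$

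To connect the upper and lower bounds we need the following form of the argument of [14].

**Lemma 4.3.** *Let $K$ be a convex body in a Euclidean space $V$ of dimension $m\ge2$. There is an orthogonal decomposition $V=U\oplus V'$ with $m':=\dim V'=\lfloor m/2\rfloor$ such that*
$$w(P_UK)\le Cm\ell_m\operatorname{vol}(P_{V'}K)^{1/m'},$$
*where $C$ is an absolute constant.*

*Proof.* By (F2) we may replace $K$ by $K-K$, and so assume that $K$ is symmetric. Take $B$ from (F3). Let $V'$ be spanned by eigenvectors for the $m'$ smallest eigenvalues of $B$. Rescale $B$ so that $B\preceq I$ on $V'$ and $B\succeq I$ on $U$. Since $P_UK=B^{-1}P_U(BK)$, we have $w(P_UK)\le w(BK)$.

Put $\lambda=\mathbb E\|g\|_{BK}$. Jensen's inequality gives $\mathbb E\|P_{V'}g\|_{BK}\le\lambda$. By Markov's inequality, $2\lambda(BK\cap V')$ has Gaussian measure at least $1/2$ in $V'$. The Gaussian density is at most $1/2$, so this set has volume at least $1$. Hence
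$$\operatorname{vol}(P_{V'}K)\ge\operatorname{vol}(K\cap V')\ge\operatorname{vol}(BK\cap V')\ge(2\lambda)^{-m'}.$$
The assertion now follows from (F3). $\square$

**Theorem 4.3.** *For $s\ge1$ and $q\ge0$ there are constants $C$ and $q'$, depending only on $s$ and $q$, with the following property. Let $\Omega$ be a compact convex set of any finite dimension, and let $A>0$. If one of the three sequences*
$$E_N(\Omega),\qquad E_N^{PC}(\Omega),\qquad\tau_N(\Omega)^2$$
*is at most $AN^{-s}\ell_N^{\,q}$ for all $N\ge1$, then each of them is at most $CAN^{-s}\ell_N^{\,q'}$ for all $N\ge1$. For $s>2$, the bound is attained by Algorithm 3.2 with $K=\Omega$ and a suitable $r$.*

*Proof.* All three sequences scale quadratically with $\Omega$, so we may assume $A=1$. Below, constants depend only on $s$ and $q$, and $x_m\lesssim y_m$ means $x_m\le C\ell_m^{\,C}y_m$ for all $m\ge1$. By (3.2), it suffices to prove
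$$E_N\lesssim N^{-s}\quad\Longrightarrow\quad\tau_m\lesssim m^{-s/2}\quad\Longrightarrow\quad E_N^{PC}\lesssim N^{-s}.$$

*Step 1: the first implication.* Theorem 4.2(c) gives $D\le C$. Consider a complete $\tau$-tree of depth $m$. We may assume $\tau\ge m^{-s/2}$. Then $\log_2(2mJ^2)\le C_0\ell_m$ whenever $T\le m$, for a constant $C_0\ge1$.

Put $N=\lfloor m/(3C_0\ell_m)\rfloor$. If $N\ge1$, then $T\le3N$, so (4.7) holds and $\tau^2\le640E_N\lesssim m^{-s}$. If $N=0$, then $m\le C$, and $\tau\le D\le C$ suffices.

In the remaining steps we assume $\tau_m\lesssim m^{-s/2}$. In particular, $D=\tau_1\le C$.

*Step 2: the case $1\le s\le2$.* By (3.3),
$$\operatorname{sfat}_t(\mathcal H)\le Ct^{-2/s}\log^C(e/t),\qquad0<t\le1.$$
Take $\eta=N^{-s/2}$ in (F4). Since $s\le2$,
$$\int_\eta^1t^{-2/s}\,dt\le\eta^{1-2/s}\log(1/\eta)\le N^{1-s/2}\log N.$$
Hence $\Lambda_N\lesssim N^{1-s/2}$. Lemmas 3.2 and 3.1 give $E_N^{PC}\le2D_0^2\Lambda_N^2/N^2\lesssim N^{-s}$.

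*Step 3: volumes of projections.* We show that, uniformly over all subspaces $V$ of dimension $m$,
$$\operatorname{vol}(P_V\Omega)^{1/m}\lesssim m^{-s/2}. \tag{4.8}$$
Write $\operatorname{vol}(P_V\Omega)=(2\tau)^m$. Again we may assume $\tau\ge m^{-s/2}$.

Fix orthonormal coordinates in $V$. By averaging, some translate of $\tau\mathbb Z^m$ has at least $2^m$ points in $P_V\Omega$. In particular $\tau\le D$. Lift these points to a set $S\subset\Omega$.

Each coordinate takes at most $1+D/\tau$ values on $S$. Split off these values in increasing order, one coordinate after another. This makes $S$ the leaf set of a $\tau$-tree of depth $h\le mD/\tau$.

Applying Lemma 4.2 repeatedly to both parts produces a complete $\tau$-tree of depth
$$k=\lfloor m/\log_2(2h)\rfloor\ge\lfloor m/(C\ell_m)\rfloor.$$
If $k\ge1$, then $\tau\le\tau_k\lesssim m^{-s/2}$. Otherwise $m\le C$, and $\tau\le D$ suffices. This proves (4.8).

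*Step 4: the case $s>2$.* Translate so that $0\in\Omega$, and let $V_0$ be the span of $\Omega$. While $m_j:=\dim V_j\ge2$, apply Lemma 4.3 to $P_{V_j}\Omega$ to obtain $V_j=U_j\oplus V_{j+1}$. When $m_j=1$, put $U_j=V_j$ and stop.

We have $m_{j+1}\le m_j/2$ and $\dim U_j\le m_j$. By (4.8), and by $D\le C$ for the last subspace,
$$w(P_{U_j}\Omega)\le m_j\,\omega(m_j),\qquad\omega(m):=C_1m^{-s/2}\ell_m^{\,C_1}.$$

Let $k\ge1$ be real, and put $r=\omega(k)$. Since $\Omega\subset\sum_jP_{U_j}\Omega$, inequality (2.1) gives
$$\log W(\Omega/r)\le\sum_j2m_j\log\Big(1+\frac{\omega(m_j)}{\omega(k)}\Big). \tag{4.9}$$
For $m\le k$ we have $\omega(m)/\omega(k)\le(k/m)^{s/2}$. For $m>k$ we have $\ell_m/\ell_k\le1+\log(m/k)$, and so
$$\omega(m)/\omega(k)\le C(k/m)^{(s+2)/4},\qquad\text{where }(s+2)/4>1.$$
As the $m_j$ decrease geometrically, both ranges contribute $O(k)$ to (4.9). Thus $\log W(\Omega/r)\le C_2k$.

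If $N\ge6C_2$, take $k=N/(6C_2)$. Theorem 4.1 with $K=\Omega$ gives $E_N^{PC}\le2\omega(k)^2\lesssim N^{-s}$. If $N<6C_2$, use (4.2) and $w(\Omega)\le\sum_jm_j\omega(m_j)\le C$. $\square$

## 5. Applications to Some Feasible Sets

All upper bounds in this section are attained by Algorithm 3.2. All lower bounds follow from Theorem 4.2(a). The constants $c,C>0$ are absolute unless they carry a subscript.

### 5.1. Simplices and related sets

**The simplex.** Let $\Omega=\{u\ge0:\sum_iu_i=1\}$. Then $w(\Omega)\le\sqrt{2\log n}$.

Let $m=4N+2$ and $n\ge2m$. Project $\Omega$ onto the span of $e_{2i-1}-e_{2i}$, $i\le m$. The image is a cross-polytope containing a ball of radius $(2m)^{-1/2}$. Hence
$$\frac1{160(2N+1)^2}\le E_N\le E_N^{PC}\le\frac{144\log n}{N^2}.$$
More generally, a polytope with $\nu$ vertices has $w\le D\sqrt{2\log\nu}$, so $E_N^{PC}\le144D^2\log\nu/N^2$.

**The $\ell_p$ ball.** Let $\Omega=B_p^n$ with $1\le p\le2$ and $n\ge4N+2$. Separating the $N$ largest entries in absolute value from the others gives
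$$B_p^n\subset N^{1-1/p}B_1^n+N^{1/2-1/p}B_2^n.$$
Thus (4.1) holds with $K=N^{1-1/p}B_1^n$, $\rho=N^{1/2-1/p}$ and $r=12\sqrt{2\log(2n)}\,N^{-1/p}$. The projection onto $m=4N+2$ coordinates contains a ball of radius $m^{1/2-1/p}$. Hence
$$cN^{-2/p}\le E_N\le E_N^{PC}\le CN^{-2/p}\log n.$$

**Positive semidefinite matrices of trace one.** Consider $d\times d$ matrices with the Frobenius norm, and let $1\le N\le d^2/48$. The Gaussian width is the expected largest eigenvalue of a symmetric Gaussian matrix, which is at most $C\sqrt d$.

Put $k=\lceil12N/d\rceil$. Then $k\le d/2$ and $k(d-k)\ge4N+2$. For unit vectors $x\in\mathbb R^k$ and $y\in\mathbb R^{d-k}$, the feasible matrix $\frac12(x;y)(x;y)^T$ has off-diagonal block $\frac12xy^T$. By the singular value decomposition, every block of Frobenius norm at most $1/(2\sqrt k)$ occurs. Together with (4.2) and (4.5), this gives
$$c\min\{N^{-1},dN^{-2}\}\le E_N\le E_N^{PC}\le C\min\{N^{-1},dN^{-2}\}.$$

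### 5.2. Sets close to a subspace

**A general bound.** Suppose that $\Omega$ lies within distance $\rho$ of an affine subspace of dimension $m\geq1$. Let $K$ be its projection onto that subspace, so that $w(K)\le D\sqrt m$. By (2.1) and Theorem 4.1 with $r^2=\epsilon/(2L)$, the gap is at most $\epsilon$ once
$$N\ge12m\log\Big(1+D\sqrt{\frac{2L}{m\epsilon}}\Big)+\frac{6L\rho^2}{\epsilon}.$$
This is the cost of a cutting plane method in the subspace plus that of an extragradient method on a set of radius $\rho$.

**Ellipsoids.** Let $\Omega$ have semi-axes $j^{-a}$, $j=1,\dots,n$, where $a>0$ and $n\ge4N+2$. Fix $k\ge1$. For each power of two $m\le k$, take the ball of radius $m^{-a}$ in the coordinates $m\le j<2m$. Let $K$ be the sum of these balls. With $\rho=k^{-a}$ and $r=k^{-a-1/2}$, inequality (2.1) gives
$$6\log W(K/r)+\frac{3\rho^2}{r^2}\le12\sum_m m\log\big(1+(k/m)^{a+1/2}\big)+3k\le C_ak.$$
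Take $k=N/C_a$, or use (4.5) if this is less than $1$. The projection onto the first $4N+2$ coordinates contains a ball of radius $(4N+2)^{-a}$. Hence
$$c_aN^{-1-2a}\le E_N\le E_N^{PC}\le C_a'N^{-1-2a}.$$
Thus every exponent greater than one occurs as the optimal exponent of a family of feasible sets.

## 6. Conclusions

We have compared the methods built on the test vector (1.2) with all deterministic methods that use the same number of evaluations. Up to logarithms, this test vector attains every power bound on the dual gap that is attainable on a given compact convex set, and the separation numbers of the set determine which bounds these are.

Theorem 4.3 concerns bounds valid for all $N$. It does not compare $E_N$ and $E_N^{PC}$ at a single $N$. That comparison, lower bounds for randomized methods, and corrections with the same rates at low arithmetic cost are not settled here.
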